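# The Best Possible Convergence Rate of Weight Decay for Function Approximation by Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately weight decay can recover a function in $H^r$ and its derivatives of order $s$ from data with $L^2$-error $\delta$. We consider wide networks with linear output layer that fit the data up to the noise level on a cube of dimension at least two. The best rate over all activation functions and all architectures of the hidden units is exactly $\delta^{1-s/r}|\log\delta|^s$. Thus weight decay is never order optimal. The best rate is attained, for all $r$ and $s$ simultaneously, by a perceptron with one hidden layer whose sigmoid is the Fabius function. Every parameter choice that is polynomial in $\delta$ loses a power of $\delta$, whatever the architecture.

For the logistic sigmoid the exact rate is $\delta^{1-2s/r}$, so that the method diverges if $r<2s$. We also treat the decay of all weights in deep tanh networks, and ill-posed operator equations.

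**Key Words:** Ill-posed problems, neural networks, weight decay, order optimality, discrepancy principle, Fabius function.

**AMS Subject Classifications:** 65J20, 65D25, 68T07, 41A17.

## 1. Introduction

We want to recover a function $f\in H^r(\Omega)$, together with its derivatives up to an integer order $s\le r$, from data $f^\delta$, knowing that

$$\|f\|_r\le 1,\qquad \|f-f^\delta\|\le\delta. \tag{1.1}$$

Here $\Omega\subset Q:=(0,1)^d$ is a Lipschitz domain, $\|\cdot\|_r$ is the norm of $H^r(\Omega)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. The approximations are *networks with linear output layer*,

$$F=\sum_{i=1}^n c_i\,\phi(\cdot\,;t_i),\qquad c_i\in\mathbb R,\ t_i\in P. \tag{1.2}$$

A unit $\phi(\cdot\,;t)$ may be a ridge function $\sigma(a^Tx+b)$, but also a whole deep network. For a given representation (1.2) we call $|F|_1:=\sum|c_i|$ the *weight* of $F$, and we put $S(F):=n\sum c_i^2\ge|F|_1^2$.

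The smallest error in $H^s(\Omega)$ that any method can guarantee under (1.1) has the order $\delta^{1-s/r}$ (cf. e.g. [4]). *Output smoothing*, which penalizes $\|F\|_r^2$, attains this order if the networks are dense in $H^r(\Omega)$ and $n$ is large. *Weight decay* is much cheaper, since it evaluates no derivatives. It consists in solving

$$\min_{(c_i,t_i)_{i=1}^n}\ \|F-f^\delta\|^2+\beta S(F). \tag{1.3}$$

Burger and Neubauer [2] analyzed both methods for functions of the form $f=\int_P h(t)\phi(\cdot\,;t)\,dt$ with units in $H^m(\Omega)$. For (1.3) they proved weak convergence in $H^m(\Omega)$ and rates in weaker norms, with $\beta/\delta^2$ and $n\beta$ bounded from below. Since the integral representation becomes more restrictive for smoother units, they recommended sigmoids that are hardly smoother than necessary.

Later error bounds for penalties on the weights (cf. [11, 12, 14, 22]) also assume that $f$ lies in a Barron-type space attached to the activation function. They therefore do not compare different activation functions on the same problem. For classical smoothness classes much is known about approximation without noise (cf. e.g. [6, 10, 15]) and about the $L^2$-error under random noise (cf. e.g. [13, 23]). These results leave two questions open. Can weight decay replace output smoothing? And which activation function is best for it? We answer both.

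A *rule* selects, for given $\delta$ and $f^\delta$, a width $n$, a parameter $\beta>0$ and a minimizer $F$ of (1.3). Its worst-case error is

$$E_s(\delta):=\sup\{\|F-f\|_s:\ f,f^\delta\text{ satisfy (1.1)}\}.$$

A rule *fits the data* if always $\|F-f^\delta\|\le\tau\delta$ with a constant $\tau$. This is equivalent to $E_0(\delta)=\mathcal O(\delta)$. A rule is *wide* if $n\beta\ge\gamma$ with a constant $\gamma>0$, as in [2, Theorem 3.1]. The *discrepancy principle* fixes $n$ and $\tau>1$ and takes the first $\beta$ in $1,\frac12,\frac14,\dots$ for which the chosen minimizer satisfies $\|F-f^\delta\|\le\tau\delta$.

Our general lower bound needs only two assumptions:

**(A1)** $P$ is a compact metric space, $\phi\in C(P;C(\overline Q))$, and $|\phi|\le1$.

**(A2)** There is a constant $C_*$ such that, for all $t\in P$ and $h\in[0,\frac12]^d$, the function $x\mapsto\phi(h+\frac12x_1e_1;t)$ is a network of weight at most $C_*$.

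Assumption (A1) is in force throughout and ensures that (1.3) has a solution. Assumption (A2) holds with $C_*=1$ whenever the units depend on $x$ through a first layer $Wx+b$, with $W$ in a box or ball centered at $0$ and $b$ free. For sigmoids one may let the biases range over $[-\infty,\infty]$. The subsequent layers and their activation functions are arbitrary. It also holds for the units $(a^Tx+b)_+^m$ with $\sum|a_j|+|b|=1$.

By a *perceptron* we mean the case

$$\phi(x;a,b)=\sigma(a^Tx+b),\qquad P=[-1,1]^d\times[-\bar b,\bar b],\quad \bar b>0. \tag{1.4}$$

The *Fabius sigmoid* [5] is the distribution function of $\sum_{j\ge1}2^{-j}U_j$, where the $U_j$ are independent and uniformly distributed in $[-1,1]$. It is constant on each side of $[-1,1]$. We use it with $\bar b=d+1$, so that (A2) holds.

Throughout, $\delta$ is sufficiently small, $c$ and $C$ are generic positive constants, and $\sim$ denotes two-sided estimates up to constants. Our main result is the following.

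**Theorem 1.1.** *Let $\Omega=Q$, $d\ge2$ and $1\le s<r$.*

(a) *Under* (A2), *no wide rule satisfies $E_s(\delta)=\mathcal O(\delta^{1-s/r})$. Every wide rule that fits the data satisfies*
$$E_s(\delta)\ge c\,\delta^{1-s/r}|\log\delta|^s .$$

(b) *For the perceptron with the Fabius sigmoid, the discrepancy principle with any $n\ge C\delta^{-d/r}$ yields*
$$E_s(\delta)\sim\delta^{1-s/r}|\log\delta|^s .$$
*It selects $\beta\ge\exp(-C\log^2\delta)$, and so it is a wide rule if $n$ is large enough.*

(c) *Under* (A2), *a wide rule that fits the data and attains the rate in* (b) *must use values $\beta\le\exp(-c\log^2\delta)$. A wide rule with $\beta\ge\delta^q$ for some $q>0$ misses this rate by a power of $\delta$ along a sequence $\delta\to0$.*

(d) *For the perceptron with a logistic sigmoid, the discrepancy principle with any $n\ge C\delta^{-d/r}$ yields $E_s(\delta)\sim\delta^{1-2s/r}$.*

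**Proof.** Parts (a) and (c) are contained in Theorem 3.5. Parts (b) and (d) follow from Theorems 2.3 and 4.1 together with Lemmas 5.1 and 5.3. ∎

Several of our tools are classical. Penalties that are infinite at the exact solution go back to Natterer [17] (see also [8]). Lemma 2.1 is a variant of Gorny's inequality [7]. A loss of derivatives at the boundary is known for polynomial projections [3], and a logarithmic boundary effect occurs for polynomial frames [1]. The approximation properties of the derivative of the Fabius sigmoid were studied by Rvachev [19]. The main new step is Lemma 3.3, which makes it possible to treat all architectures at once.

We prove upper bounds in Section 2 and lower bounds in Sections 3 and 4. In Section 5 the results are applied to particular sigmoids and to operator equations.

## 2. Convergence rates for smooth sigmoids

In this section we consider perceptrons in any dimension $d\ge1$. The following assumption compares the cost of an oscillation of frequency $N$ with the size of a derivative of $\sigma$.

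**(A3)** There are a constant $C_0\ge1$ and a nondecreasing integer function $k=k(N)$, with $\log N\le k(N)\le N$ and $k(2N)\le C_0k(N)$, such that the following holds for all large $N$. We have $\sigma\in W^{k,\infty}(\mathbb R)$, and for all $\xi\in\{0\}\cup[1,N]$ and $\vartheta\in\mathbb R$ there is a finite sum $u(t)=\sum c_i\sigma(\alpha_it+b_i)$ with $|\alpha_i|\le1$, $|b_i|\le\bar b$ and

$$\sup_{|t|\le d}|u(t)-\cos(\xi t+\vartheta)|\le e^{-N},\qquad \sum|c_i|\le M_N:=\frac{(C_0N)^k}{\|\sigma^{(k)}\|_\infty}.$$

We shall see that $k(N)\sim\log N$ for the Fabius sigmoid and $k(N)\sim N$ for the logistic one.

**Lemma 2.1.** *Fix $C_1\ge1$, $q>0$, $s\in\mathbb N_0$ and an open set $\Omega'\Subset\Omega$. Let $N$ be large and $\log N\le k\le N$. There is a linear space $V$ of dimension at most $CN^d$ such that every $u\in W^{k,\infty}(Q)$ with*

$$|\partial_v^ku|\le B(C_1N)^k\quad\text{for all unit vectors }v \tag{2.1}$$

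*has distance at most $BN^{-q}$ from $V$ in $L^\infty(Q)$. Moreover,*

$$\|u\|_s\le C(Nk)^s(\|u\|+BN^{-q}),\qquad \|u\|_{H^s(\Omega')}\le CN^s(\|u\|+BN^{-q}). \tag{2.2}$$

**Proof.** Put $h=k/(\Lambda N)\le1/\Lambda$ with a large constant $\Lambda\ge2e^{q+1}C_1$. On a segment of length at most $2h$ and direction $v$, let $u_0$ be a Taylor polynomial of $u$ of degree $k-1$. Since $k!\ge(k/e)^k$ and $k\ge\log N$, we have for $0\le j\le s$

$$|\partial_v^j(u-u_0)|\le B(C_1N)^k\frac{(2h)^{k-j}}{(k-j)!}\le B\Big(\frac{2eC_1}{\Lambda}\Big)^k(\Lambda N)^j\le BN^{-q}(\Lambda N)^j .$$

Hence we may take for $V$ the piecewise polynomials of degree less than $k$ on a partition of $Q$ into $\mathcal O(h^{-d})$ cubes of diameter at most $h$. Its dimension is $\mathcal O((k/h)^d)=\mathcal O(N^d)$.

On a segment $I$ with $h\le|I|\le2h$, Markov's inequality in $L^2$ (cf. [21]) gives $\|u_0^{(j)}\|_{L^2(I)}\le C(k^2/h)^j\|u_0\|_{L^2(I)}$. Therefore

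$$\int_I|\partial_v^ju|^2\le C(Nk)^{2j}\int_I\big(u^2+B^2N^{-2q}\big). \tag{2.3}$$

Cut every chord of $\Omega$ with direction $v$ and length at least $h$ into such segments. Summing (2.3) and integrating over the parallel lines, we bound $\partial_v^ju$ in $L^2$ on the union of these chords.

Since $\Omega$ is Lipschitz and $\Lambda$ is large, there are finitely many fixed open sets of directions such that, for each $x\in\Omega$, all directions $v$ in one of these sets satisfy $x+[0,h]v\subset\Omega$. Every partial derivative of order $j$ is a finite linear combination of derivatives $\partial_v^j$ with $v$ in a given open set. This proves the first estimate in (2.2).

On the middle half of $I$, Bernstein's inequality in $L^2$ replaces $k^2/h$ by $k/h$. Tile the lines by segments of length $h/2$. For large $\Lambda$, the doubles of those that meet $\Omega'$ lie in $\Omega$. This gives the second estimate. ∎

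Under (A3), a network $G$ satisfies (2.1) with $C_1=\sqrt d\,C_0$ and $B=|G|_1/M_N$. This allows us to reduce its width.

**Lemma 2.2.** *Let* (A3) *hold, let $q>0$ and let $N$ be large. There is $D\le CN^d$ such that, for every network $G$ and every $n>D$, some network $\tilde G$ of width $n$ satisfies*

$$\|G-\tilde G\|_\infty\le 2N^{-q}\frac{|G|_1}{M_N},\qquad S(\tilde G)\le\frac n{n-D}\,|G|_1^2 .$$

**Proof.** Let $D=\dim V$ and $G=\sum c_i\phi_i$. Choose $v_i\in V$ with $\|\phi_i-v_i\|_\infty\le N^{-q}/M_N$. As long as more than $D$ coefficients are nonzero, we move them along a linear dependence of the corresponding $v_i$, without increasing $\sum|c_i|$, until one of them vanishes. We arrive at coefficients $c_i'$, at most $D$ of them nonzero, with $\sum c_i'v_i=\sum c_iv_i$ and $\sum|c_i'|\le|G|_1$. Then $\tilde G=\sum c_i'\phi_i$ satisfies the first estimate.

Now split the $i$th term into $\lceil(n-D)|c_i'|/|G|_1\rceil$ equal parts and fill up with zero terms. This gives $n$ units and the second estimate. ∎

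**Theorem 2.3.** *Let* (A3) *and* (1.1) *hold, $r>0$, $0\le s\le r$, and $n\ge C\delta^{-d/r}$ with $C$ sufficiently large. Then the discrepancy principle terminates, and*

$$\|F-f\|_s\le C\delta^{1-s/r}k(\delta^{-1/r})^s,\qquad \|F-f\|_{H^s(\Omega')}\le C\delta^{1-s/r}\quad(\Omega'\Subset\Omega).$$

*Moreover, $\beta\ge c\,\delta^2N^{-2d}M_N^{-2}$ for some $N\sim\delta^{-1/r}$.*

**Proof.** Extend $f$ to a $2\pi$-periodic function with comparable $H^r$-norm. Let $f_N=\sum A_\xi\cos(\xi^Tx+\vartheta_\xi)$ be its Fourier sum over $\xi\in\mathbb Z^d$, $|\xi|\le N$. Then $\|f-f_N\|_s\le CN^{s-r}$, and $\sum|A_\xi|\le N^d$ for large $N$. Applying (A3) to each term, we find a network $G$ with $|G|_1\le N^dM_N$ and $\|G-f_N\|_\infty\le N^de^{-N}$.

Put $\tau_1=(1+\tau)/2$ and $N=\Lambda\delta^{-1/r}$ with a large constant $\Lambda$. Lemma 2.2 with $q=d+r+1$ and $n\ge2D$ yields a network $\tilde G$ of width $n$ with

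$$\|\tilde G-f^\delta\|\le\tau_1\delta,\qquad S(\tilde G)\le S_0:=2N^{2d}M_N^2 .$$

Note that $S_0\ge1$, since $M_N\ge\frac12$. For every $\beta$, each minimizer satisfies

$$\|F-f^\delta\|^2+\beta S(F)\le\tau_1^2\delta^2+\beta S_0 .$$

Hence the discrepancy principle stops at some $\beta\ge(\tau^2-\tau_1^2)\delta^2/(2S_0)$, and the same inequality gives $S(F)\le CS_0$.

Thus $u=F-f_N$ satisfies (2.1) with $B=CN^d$, and $\|u\|\le C\delta$. The assertion follows from (2.2) with $q=d+r$ and the bound for $f-f_N$. ∎

**Remark 2.4.** No integral representation of $f$ and no boundary conditions are needed, and the rates do not saturate as $r$ grows. In the interior of $\Omega$ they are order optimal for every sigmoid satisfying (A3).

## 3. Lower bounds for arbitrary networks

In this section $\Omega=Q$ and $1\le s\le r$. Functions of one variable are regarded as functions of $x_1$ on $Q$.

The idea is as follows. A network that reproduces an oscillating needle of thickness $1/N$ can be restricted to the axis of the needle and continued constantly in the other variables. By (A2) this changes the weight by at most a constant factor, but it multiplies the $L^2$-norm by $N^{(d-1)/2}$. So noise that depends only on $x_1$ is much cheaper to fit than the signal. We spend this surplus on noise that is large outside $Q$ and forms a thin boundary layer inside.

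We begin with a property of the residual. Put $\|R\|_*:=\sup_{t\in P}|\langle R,\phi(\cdot\,;t)\rangle|$.

**Lemma 3.1.** *Let $F$ solve* (1.3) *and let $R=f^\delta-F$. Then*

$$\|R\|^2+\beta S(F)\le\|f^\delta\|^2,\qquad |F|_1\|R\|_*\le\Big(\frac14+\frac2{n\beta}\Big)\|f^\delta\|^2 .$$

**Proof.** The first estimate follows by comparison with the zero network. Let $\psi=\pm\phi(\cdot\,;t)$. Replacing the term $c_i\phi_i$ of $F$ by $|c_i|\psi$ leaves the penalty unchanged. Hence $\|R\|^2\le\|R+c_i\phi_i-|c_i|\psi\|^2$, and so

$$|c_i|\langle R,\psi\rangle\le\langle R,c_i\phi_i\rangle+2c_i^2 .$$

Sum over $i$, and use $4\langle R,F\rangle\le\|R+F\|^2$ and $n\beta\sum c_i^2\le\|f^\delta\|^2$. ∎

Next we construct the noise from the Fourier transform of Kaiser's window (cf. [9]). Let $B_N$ be the space of real functions in $L^2(\mathbb R)$ whose spectrum lies in $N/2\le|\xi|\le N$.

**Lemma 3.2.** *There is a constant $C_2=C_2(s)$ such that, for all $N\ge2$ and $\ell\ge1$, some $p\in B_N$ satisfies*

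$$\|p\|=1,\qquad\|p\|_{L^2(\mathbb R)}\le e^{C_2\ell},\qquad|\langle u,p\rangle|\le C(N\ell)^{-s}\|u\|_s\quad(u\in H^s(Q)). \tag{3.1}$$

**Proof.** Put $j=2s+2$, $K=N\ell$, $z=Nt/(4j)$ and

$$w(t)=\frac{\sin\sqrt{z^2+2\ell z}}{\sqrt{z^2+2\ell z}},\qquad g(t)=(Kt)^s(1-t)^s\,w(t)^j\cos\frac{3Nt}4 .$$

The function $w$ is entire of exponential type $N/(4j)$. On $\mathbb R$ we have $|w|\le e^\ell$, and $|w|\le2/|z|$ for $|z|\ge4\ell$. Thus the factor in front of the cosine has type $N/4$ and is bounded by $e^{C\ell}(1+|z|)^{-2}$. By the Paley–Wiener theorem $g\in B_N$, and hence

$$\|g^{(s)}\|_{L^2(\mathbb R)}\le N^s\|g\|_{L^2(\mathbb R)}\le e^{C\ell}N^{s-1/2}.$$

For $t>0$ we have $|w|\le\min\{1,C(Kt)^{-1/2}\}$. Hence $|g|\le C\min\{1,(Kt)^{-1}\}$ on $(0,1)$, and $\|g\|\le CK^{-1/2}$. On the other hand, $g(1/K)\ge c$, and $g$ has a zero of order $s$ at $0$. Taylor's formula and the Cauchy–Schwarz inequality give $\|g^{(s)}\|\ge cK^{s-1/2}$.

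Take $p=g^{(s)}/\|g^{(s)}\|$. The last estimate in (3.1) follows by $s$ integrations by parts, since $g$ also has a zero of order $s$ at $1$. ∎

We now measure the cost of the hardest signal of frequency $N$. Let $U_N$ consist of the restrictions to $Q$ of the real functions in the unit ball of $L^2(\mathbb R^d)$ with spectrum in $[-3N,3N]^d$. For a small constant $\varepsilon_0=\varepsilon_0(d,s)>0$, which is fixed in the next proof, put

$$\nu_N(u):=\min\{\|u\|,N^{-s}\|u\|_s\},\qquad W_N:=\max_{g\in U_N}\ \inf\{|G|_1:\ \nu_N(G-g)<\varepsilon_0\}. \tag{3.2}$$

Here $G$ ranges over networks of all widths, and $W_N=\infty$ is allowed. The maximum is attained, because $U_N$ is compact in $H^s(Q)$ and the infimum is upper semicontinuous in $g$.

**Lemma 3.3.** *Let* (A2) *hold and $d\ge2$. If $N$ is large and $W_N<\infty$, then*

$$|\langle R,p\rangle|\le CN^{-1/2}\|p\|_{L^2(\mathbb R)}\big(W_N\|R\|_*+\|R\|\big)\qquad(R\in L^2(Q),\ p\in B_N). \tag{3.3}$$

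*In particular, $W_N\ge1$ for all large $N$.*

**Proof.** Fix a real Schwartz function $\chi$ whose Fourier transform is supported in $[-3,3]^d\cap\{|\xi_1|\ge\frac12\}$ and equals $1$ on $[-2,2]^d\cap\{|\xi_1|\ge1\}$. Put $x_0=(\frac14,\dots,\frac14)$ and $\chi_N(x)=N^d\chi(N(x-x_0))$. Fix $\zeta\in C_c^\infty((0,\frac12)^d)$ with $\zeta=1$ near $x_0$. Let $\rho(t)=\int R(t,x')\,dx'$ on $(0,1)$, extended by zero, and define

$$g(x)=\int_0^1\rho(t)\,\chi_N(x-\tfrac t2e_1)\,dt,\qquad\Gamma(x)=\int_0^1\rho(t)\,(\zeta\chi_N)(x-\tfrac t2e_1)\,dt .$$

Put $m=\|g\|_{L^2(\mathbb R^d)}$. Since $|\hat g(\xi)|=|\hat\rho(\xi_1/2)\,\hat\chi(\xi/N)|$, Plancherel's theorem gives

$$m^2\ge cN^{d-1}\int_{N/2\le|\omega|\le N}|\hat\rho(\omega)|^2\,d\omega .$$

Therefore $|\langle R,p\rangle|=|\int\rho\,p|\le CN^{-1/2}m\,\|p\|_{L^2(\mathbb R)}$. If $m\le\|R\|$, this proves (3.3). It remains to show that $m\le CW_N\|R\|_*$ if $m>\|R\|$.

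The function $\Gamma$ is supported in $Q$. By the rapid decay of $\chi$,

$$\|\Gamma-g\|_{L^2(\mathbb R^d)}\le CN^{-s}\|R\|\le CN^{-s}m .$$

For large $N$ it follows that $\langle\Gamma,g\rangle\ge m^2/2$ and $|\langle\Gamma,u\rangle|\le2m\|u\|$. If $u\in H^s(Q)$, we extend $u$ to $H^s(\mathbb R^d)$ and use that $\hat g$ vanishes for $|\xi|<N/2$. This gives $|\langle\Gamma,u\rangle|\le CmN^{-s}\|u\|_s$. Altogether,

$$|\langle\Gamma,u\rangle|\le C_3\,m\,\nu_N(u),\qquad C_3=C_3(d,s).$$

Set $\varepsilon_0=1/(4C_3)$. Then every network $G$ with $\nu_N(G-g/m)<\varepsilon_0$ satisfies $\langle\Gamma,G\rangle\ge m/4$. On the other hand, by Fubini's theorem and (A2),

$$\langle\Gamma,G\rangle=\int(\zeta\chi_N)(h)\int_QR(x)\,G(h+\tfrac12x_1e_1)\,dx\,dh\le CC_*\|R\|_*|G|_1 .$$

Since $g/m\in U_N$, taking the infimum over $G$ proves (3.3).

Finally, take $R=p$ from Lemma 3.2 with $\ell=1$. Then (3.3) gives $1\le CN^{-1/2}(W_N+1)$. ∎

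Put $A_N=c_1N^{-r}$, where $c_1>0$ is so small that $\|A_Ng\|_r\le1$ for all $g\in U_N$ and $N\ge1$. For a given rule, let $\underline\beta(\delta)$ be the infimum of its values $\beta$ over all data satisfying (1.1).

**Proposition 3.4.** *Let* (A2) *hold, let $d\ge2$, and consider a wide rule. Suppose that $N$ is large and*

$$N^{-1/8}A_N\le\delta\le A_N,\qquad\min\{E_0(\delta),N^{-s}E_s(\delta)\}<\varepsilon_0A_N. \tag{3.4}$$

*Then $W_N<\infty$ and $\underline\beta(\delta)\le W_N^{-2}$. Moreover,*

$$E_s(\delta)\ge c\,\delta\,(N'\log N)^s\quad\text{for all }N'\ge N\text{ with }W_{N'}\le N^{1/8}W_N. \tag{3.5}$$

**Proof.** Let $g$ attain the maximum in (3.2) and put $f=A_Ng$. By (3.4), the rule produces $|F|_1\ge A_NW_N$ for all data within distance $\delta$ of $f$. For $f^\delta=f$, Lemma 3.1 gives $\beta|F|_1^2\le A_N^2$. This proves the first two assertions.

Now take $p\in B_{N'}$ from Lemma 3.2 with $\ell=\log N/(8C_2)$, so that $\|p\|_{L^2(\mathbb R)}\le N^{1/8}$. Put $f^\delta=f+\delta p$. Then $\|f^\delta\|\le2A_N$, and Lemma 3.1 yields $\|R\|\le2A_N$ and $W_N\|R\|_*\le CA_N$. By Lemma 3.3 at frequency $N'$,

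$$|\langle R,p\rangle|\le CN^{-1/2}N^{1/8}N^{1/8}A_N\le CN^{-1/8}\delta\le\delta/2 .$$

Hence $\langle F-f,p\rangle=\delta-\langle R,p\rangle\ge\delta/2$, and (3.1) implies (3.5). ∎

**Theorem 3.5.** *Let* (A2) *hold, let $d\ge2$, and consider any wide rule.*

(i) *If it fits the data, then $E_s(\delta)\ge c\,\delta^{1-s/r}|\log\delta|^s$.*

(ii) *In any case, $E_s(\delta)\ge c\,(\delta|\log\delta|^s)^{1-s/r}$.*

(iii) *If it fits the data and $E_s(\delta)=\mathcal O(\delta^{1-s/r}|\log\delta|^s)$, then $\underline\beta(\delta)\le\exp(-c\log^2\delta)$.*

(iv) *If $s<r$ and $\underline\beta(\delta)\ge\delta^q$ for some $q>0$, then there is $\varepsilon=\varepsilon(q,r,s)>0$ such that $E_s(\delta)$ is not $\mathcal O(\delta^{1-s/r-\varepsilon})$.*

**Proof.** (i) Define $N$ by $A_N=\Lambda\delta$, where $\Lambda>\max\{1,(\tau+1)/\varepsilon_0\}$ is a constant. Then (3.4) holds, and we apply (3.5) with $N'=N$.

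(ii) Define $N$ by $A_N=\delta|\log\delta|^s$. Either $E_s(\delta)\ge\varepsilon_0A_NN^s$, or (3.4) holds and (3.5) applies with $N'=N$. In both cases $E_s(\delta)\ge cA_NN^s\sim A_N^{1-s/r}$.

(iii) Relate $N$ and $\delta$ as in (i). By assumption, $E_s(\delta)\le C\delta(N\log N)^s$. Hence, for a sufficiently large constant $\lambda$, (3.5) forces $W_{\lambda N}>N^{1/8}W_N$ for all large $N$. Between $\sqrt N$ and $N$ we can iterate this at least $c\log N$ times, gaining a factor $N^{1/16}$ each time. Thus $W_N\ge\exp(c\log^2N)$. Now use $\underline\beta(\delta)\le W_N^{-2}$.

(iv) Choose $0<\theta\le\frac18$ with $\theta q(r+1)<\frac18$, and then $\varepsilon>0$ with

$$(r+\theta)(1-s/r-\varepsilon)>r-s .$$

Suppose that $E_s(\delta)=\mathcal O(\delta^{1-s/r-\varepsilon})$, and put $\delta=A_NN^{-\theta}$. Then $E_s(\delta)=o(A_NN^s)$. So (3.4) holds for all large $N$, and $1\le W_N\le\delta^{-q/2}\le N^{q(r+1)}$.

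Since $\delta(N^{1+\theta})^s\ge A_NN^s$, estimate (3.5) forces $W_{N^{1+\theta}}>N^{1/8}W_N$. Consequently $\omega:=\limsup\log W_N/\log N$ satisfies $(1+\theta)\omega\ge\omega+\frac18$. This contradicts $0\le\omega\le q(r+1)$. ∎

**Remark 3.6.** In (i) and (ii), the constants and the admissible range of $\delta$ depend on the units only through $C_*$. These bounds therefore persist if the activation function and the architecture are adapted to $r$, $s$ and $\delta$. Part (iv) applies to all wide rules that obey the classical condition $\delta^2/\beta=\mathcal O(1)$. For rules that give up the $L^2$-rate $\mathcal O(\delta)$, we have not determined the exact power of the logarithm.

## 4. Lower bounds for sigmoidal networks

In this section $\Omega=Q$, $d\ge1$ and $1\le s\le r$. We first show that Theorem 2.3 is sharp for each sigmoid satisfying (A3). No condition on $n\beta$ is needed.

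**Theorem 4.1.** *Let* (A3) *hold. If a rule fits the data and uses $n\ge C\delta^{-d/r}$ units, with $C$ sufficiently large depending on $\tau$, then*

$$E_s(\delta)\ge c\,\delta^{1-s/r}k(\delta^{-1/r})^s .$$

**Proof.** Put $A=4(\tau+1)\delta$ and $f=A\cos(\pi Kx_1)$, with an integer $K\sim\delta^{-1/r}$ such that $\|f\|_r\le1$. Let $N=K/(e^2C_0)$ and $k=k(N)\le K/2$.

Let $G$ be a network with $\|G-f\|\le A/4$, and let $\Delta$ be the forward difference in $x_1$ with step $1/K$. Since $\Delta f=-2f$, we have on $Q'=Q\cap\{x_1<\frac12\}$

$$2^k\Big(\frac A2-\frac A4\Big)\le\|\Delta^kG\|_{L^2(Q')}\le K^{-k}\|\sigma^{(k)}\|_\infty|G|_1 .$$

Hence $|G|_1\ge\delta e^{2k}M_N$.

Take $p\in B_N$ from Lemma 3.2 with $\ell=k/(2C_2)$. By Fourier inversion, $p$ is an integral of cosines with frequencies in $[N/2,N]$ and total amplitude at most $\sqrt Ne^{k/2}\le e^k$. Discretizing this integral and using (A3), we find a network $H$ with $|H|_1\le e^kM_N$ and $\|H-p\|\le2\sqrt Ne^{-N/2}=o(1)$. Thus

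$$\delta|H|_1\le|G|_1/N\qquad\text{whenever }\|G-f\|\le A/4. \tag{4.1}$$

Put $f^\delta=f+\delta p$, let $F$ be the selected minimizer, and let $R=f^\delta-F$. With $M=M_{\pi K}$, assumption (A3) gives a network $G_0$ with $|G_0|_1\le AM$ and $\|G_0-f\|=o(\delta)$. Estimate (4.1) applies to both $F$ and $G_0$.

We use Lemma 2.2 at frequency $\pi K$ with $q=1$, and assume $n\ge D/\varepsilon$ for a small constant $\varepsilon\le\frac12$. The lemma changes a network of weight $\mathcal O(AM)$ by $o(\delta)$, and $n/(n-D)\le1+2\varepsilon$.

If $|F|_1\ge2AM$, we apply it to $G_0+\delta H$. We obtain a network of width $n$ with residual $o(\delta)$ whose penalty does not exceed that of $F$. Hence $\|R\|=o(\delta)$.

If $|F|_1<2AM$, we apply it to $F+\delta H$. By (4.1), the resulting penalty is at most $(1+3\varepsilon)\beta S(F)$. Since $\beta S(F)\le4A^2$, the minimality of $F$ gives

$$\|R\|^2\le\|R-\delta p\|^2+o(\delta^2)+12\varepsilon A^2 .$$

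In both cases $\langle R,p\rangle\le\frac34\delta$ if $\varepsilon$ is small. Hence $\langle F-f,p\rangle\ge\delta/4$, and (3.1) yields $\|F-f\|_s\ge c\,\delta(Nk)^s$. ∎

In practice the inner weights are often penalized instead of being confined to a compact set. This does not restore order optimality. Consider networks $F_\theta=c^Th^L$ of fixed depth $L\ge1$ and arbitrary widths, where $h^0=x$ and $h^l=\tanh(A_lh^{l-1}+b_l)$. Let $|\theta|$ be the Euclidean norm of all weights and biases. A rule now selects $\beta$ and a parameter $\theta$ for which

$$\|F_\theta-f^\delta\|^2+\beta|\theta|^2 \tag{4.2}$$

exceeds its infimum over all widths and parameters by at most $\delta^2/4$.

**Theorem 4.2.** *If such a rule fits the data, then $E_s(\delta)\ge c\,\delta^{1-\lambda s/r}$ for every*

$$1<\lambda<\lambda_*:=\frac{L(d+2)}{L(d+2)-d}.$$

**Proof.** Fix $\varepsilon>0$ with $\lambda/\lambda_*+\varepsilon<1$ and $\lambda(L-1)/L+\varepsilon<1$, and fix a large integer $q$. Put $A=8(\tau+1)\delta$. For an integer $N\sim\delta^{-1/r}$ put

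$$w=N^{\lambda/L},\qquad v=w^{L-1},\qquad\rho=N^{1-\varepsilon}/v\ge1 .$$

Take $0\ne\chi\in C_c^\infty(Q)$, and place an $L^2$-normalized, rescaled copy $\chi_j$ of $\partial_1^q\chi$ in each subcube of side $1/N$. The orthogonal projection $\Pi$ onto their span satisfies $\|\Pi u\|\le CN^{-q}\|\partial_1^qu\|$. By the Gilbert–Varshamov bound there are $\exp(cN^d)$ functions $AN^{-d/2}\sum\pm\chi_j$ with mutual distances at least $A$. They lie in the unit ball of $H^r(Q)$ if $N\delta^{1/r}$ is small enough. We claim that one of them has distance greater than $A/8$ from all $F_\theta$ with $|\theta|\le w$.

For such $\theta$, induction on $l$ and the chain rule give $|h^l|\le Cw^l$ and $|\partial^\alpha h^l|\le C_\alpha w^{l|\alpha|}$ for $\alpha\ne0$, in the Euclidean norm. Write $F_\theta=\sum c_i\tanh z_i$ with $z_i=a_i^Th^{L-1}+b_{L,i}$. If $|a_i|\le\rho$, then $|\partial_1^q\tanh z_i|\le C|a_i|(\rho v)^q$. All these units together contribute at most $Cw^2N^{-\varepsilon q}\le A/8$ to $\Pi F_\theta$.

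There are at most $w^2/\rho^2$ other units. Each $z_i$ is described, up to any fixed power of $1/N$, by rounded Taylor polynomials of fixed degree on $\mathcal O((vN^\varepsilon)^d)$ cubes. The sums of these other units can therefore be covered by balls of radius $A/8$ whose number has logarithm at most

$$C\,\frac{w^2}{\rho^2}\,(vN^\varepsilon)^d\log N=CN^{(d+2)(\lambda/\lambda_*+\varepsilon)-2}\log N=o(N^d).$$

If the claim failed, each of our $\exp(cN^d)$ functions would lie within $3A/8$ of the projection of one of the centers. This is impossible. Let $f$ be a function as claimed.

Put $\omega=\eta w$ with a small constant $\eta$, and $K=\omega^L$. Let $T_l$ be the $l$-fold iterate of $t\mapsto\tanh(\omega t)$, and let $u=1-T_L(x_1)$. For $t\ge0$ we have $2^{-l}\min\{\omega^lt,1\}\le T_l(t)\le\omega^lt$. Hence $u\ge\frac12$ for $x_1\le1/(2K)$, and $0\le u\le2\exp(-c\min\{Kx_1,\omega\})$. So $p=u/\|u\|$ satisfies $\|p\|_{L^1}\le CK^{-1/2}$. Moreover, $\delta p$ is a network whose squared parameter norm is at most $L\omega^2+1+C\delta^2K\le2L\omega^2$. Here we used $\delta\le C/N$ and $v\le N$.

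For $f^\delta=f+\delta p$ the rule selects $|\theta|>w$, so that $\beta w^2\le5A^2$. Adding the network $\delta p$ in parallel to $F_\theta$, we obtain for $R=f^\delta-F_\theta$

$$\|R\|^2\le\|R-\delta p\|^2+10L\eta^2A^2+\delta^2/4 .$$

For small $\eta$, the error $e=F_\theta-f$ therefore satisfies $\langle e,p\rangle\ge\delta/4$. The one-dimensional Gagliardo–Nirenberg inequality, applied to the mean of $e$ over $x_2,\dots,x_d$, gives

$$\delta/4\le CK^{-1/2}\|e\|^{1-1/(2s)}\|e\|_s^{1/(2s)} .$$

Since $\|e\|\le(\tau+1)\delta$, it follows that $\|e\|_s\ge c\,\delta K^s\sim\delta^{1-\lambda s/r}$. ∎

**Remark 4.3.** With one hidden layer, the worst-case error of such a rule tends to infinity if $r<(1+d/2)s$. We do not claim that $\lambda_*$ is sharp.

## 5. Applications

In this section we verify (A3) for the sigmoids of Theorem 1.1, and then turn to indirect data. The first lemma represents exponentials by integrating over the bias, as in [16].

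**Lemma 5.1.** *The Fabius sigmoid satisfies* (A3) *with $k(N)=\lceil\log_2N\rceil$, and $M_N\le\exp(C\log^2N)$.*

**Proof.** Let $\psi=\sigma'$ and $\hat\psi(\eta)=\int\psi(t)e^{-i\eta t}\,dt$. For $|y|\le d$ and $\bar b=d+1$, integration by parts gives

$$\hat\psi(\eta)e^{i\eta y}=e^{-i\eta\bar b}\sigma(y+\bar b)+i\eta\int_{-\bar b}^{\bar b}\sigma(y+b)e^{-i\eta b}\,db .$$

For $\eta\ge N$ put $y=\xi t/\eta$, multiply by $e^{i\vartheta}/\hat\psi(\eta)$, take real parts, and pass to Riemann sums. This approximates $\cos(\xi t+\vartheta)$ to any accuracy with weight at most $(1+2\bar b\eta)/|\hat\psi(\eta)|$. Since $N\le e^k$, it suffices to show that

$$\|\sigma^{(k)}\|_\infty\le(CN)^k|\hat\psi(\eta)|\qquad\text{for some }\eta\in[N,3N]. \tag{5.1}$$

By the definition of $\sigma$,

$$\sigma'(t)=\sigma(2t+1)-\sigma(2t-1),\qquad\hat\psi(\eta)=\prod_{j\ge1}\frac{\sin(2^{-j}\eta)}{2^{-j}\eta}.$$

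We have $\|\sigma'\|_\infty=1$, and the derivatives of the two terms in the first identity are never nonzero at the same point. By induction, $\|\sigma^{(k)}\|_\infty=2^{k(k-1)/2}$.

Take $\eta=2^k\pi/3$. For $j\le k$ we have $|\sin(2^{-j}\eta)|=\sqrt3/2$, so the $j$th factor has modulus at least $2^{j-k-1}$. The remaining factors have a product of at least $\frac12$. Therefore

$$\|\sigma^{(k)}\|_\infty/|\hat\psi(\eta)|\le2^{k^2+1}\le2(2N)^k,$$

which is (5.1). Finally, $M_N\le(C_0N)^k$. ∎

**Remark 5.2.** The piecewise polynomial sigmoids of [2, (5.2)], for which $\sigma'$ is a multiple of $(1-t^2)_+^{k-1}$, also attain the best rate if their degree is tied to the noise level.

Indeed, on $(-1,1)$ the derivative $\sigma^{(k)}$ is a multiple of a Legendre polynomial and has its largest modulus at $\pm1$. Integrate $\hat\psi(\eta)$ by parts until the expansion terminates. For a suitable $\eta\in[N,N+\pi]$, the leading term has modulus $2\|\sigma^{(k)}\|_\infty\eta^{-k}$. If $N\ge4k^2$, Markov's inequality bounds the sum of the other terms by one third of this. So (5.1) holds with an absolute constant.

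The proofs of Theorems 2.3 and 4.1 use (A3) only for $N\sim\delta^{-1/r}$. They therefore apply with $k=\lceil2|\log\delta|\rceil$ and give $E_s(\delta)\sim\delta^{1-s/r}|\log\delta|^s$.

For the logistic sigmoid we produce polynomials by differences with respect to the inner weight, following the idea of [15].

**Lemma 5.3.** *For all $\kappa,\bar b>0$, the sigmoid $\sigma(t)=1/(1+e^{-\kappa t})$ satisfies* (A3) *with $k(N)=\lfloor N\rfloor$.*

**Proof.** By Cauchy's estimates, $\|\sigma^{(k)}\|_\infty\le C^kk!$. So it suffices to find approximations of weight at most $C^N$. The case $\xi=0$ is clear, since $\sigma(0)=\frac12$.

For $1\le\xi\le N$ write $\cos(\xi t+\vartheta)=\sin(\xi y)$, where $y=t+t_0$ and $|t_0|\le\pi$. Then $|y|\le Y:=d+\pi$. With $D=\lceil e^2YN\rceil$, the Taylor polynomial $\sum_{j\le D}\mu_jy^j$ of $\sin(\xi y)$ has error at most $e^{-D}$, and $|\mu_j|\le e^N$.

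By the partial fraction expansion of $\tanh$, the Taylor coefficients $\sigma_j$ of $\sigma$ at $0$ satisfy

$$|\sigma_j|=2\kappa^j\sum_{m=1,3,5,\dots}(m\pi)^{-j-1}\qquad(j\text{ odd}),$$

and they vanish for even $j>0$. Let $\alpha_l=\varepsilon l/(2D)$ for $0\le l\le2D$. Determine $c_l$ by requiring that $\sum_lc_l\alpha_l^j$ equals $\mu_j/\sigma_j$ for odd $j\le D$ and vanishes for all other $j\le2D$.

The moduli of all coefficients of all Lagrange polynomials for the nodes $l/(2D)$ add up to at most

$$\sum_l\frac{(4D)^{2D}}{l!\,(2D-l)!}\le(4e)^{2D}.$$

Hence $\sum|c_l|\le(C/\varepsilon)^D$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ we obtain

$$\Big|\sum_lc_l\sigma(\alpha_ly)-\sum_{j\le D}\mu_jy^j\Big|\le(C/\varepsilon)^D\sum_{j>2D}(C\varepsilon Y)^j\le(C'\varepsilon)^D .$$

Fix $\varepsilon\le\min\{1,\bar b/\pi\}$ so small that this is at most $e^{-D}$. Then the inner parameters are admissible, and the total error is at most $2e^{-D}\le e^{-N}$. ∎

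**Remark 5.4.** The lemma covers the network of [2, Example 6.1]. For that network, with the discrepancy principle and $n\ge C\delta^{-1/r}$, the worst-case $H^1$-error tends to zero if and only if $r>2$. By Theorem 2.3, the loss occurs only near the boundary.

Finally, let $T:L^2(\Omega)\to Y$ be a continuous, possibly nonlinear operator into a normed space. Assume that $\|f\|_r\le1$, that $\|y^\delta-T(f)\|_Y\le\delta$, and that for some $a\ge0$

$$c\,\|u-f\|_{-a}\le\|T(u)-T(f)\|_Y\le C\|u-f\|_{H^a(\Omega)'}\qquad(u\in L^2(\Omega)). \tag{5.2}$$

Here $\|\cdot\|_{-a}$ is the norm of the space of restrictions of $H^{-a}(\mathbb R^d)$ to $\Omega$. For example, the Radon transform satisfies (5.2) with $a=(d-1)/2$ (cf. [18, Section II.5]). We replace the first term of (1.3) by $\|T(F)-y^\delta\|_Y^2$.

**Theorem 5.5.** *Let* (5.2) *hold and $0\le s\le r$. For the perceptron with the Fabius sigmoid and $n\ge C\delta^{-d/(r+a)}$, the discrepancy principle yields*

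$$\|F-f\|_s\le C\,\delta^{\frac{r-s}{r+a}}\,|\log\delta|^{s+a}.$$

**Proof.** Let $N$ be a large constant multiple of $\delta^{-1/(r+a)}$, and let $\mathbb T$ be the torus of period $2\pi$. Among the trigonometric polynomials with frequencies $|\xi|\le N$, let $g$ minimize

$$\|f-g\|^2+N^{-2(r+a)}\|g\|_{L^2(\mathbb T)}^2 .$$

Comparison with $f_N$ gives $\|f-g\|\le CN^{-r}$ and $\|g\|_{L^2(\mathbb T)}\le CN^a$. For $v\in H^a(\Omega)$ with Fourier sum $v_N$, the normal equations yield

$$\langle f-g,v\rangle=\langle f-g,v-v_N\rangle+N^{-2(r+a)}\langle g,v_N\rangle_{L^2(\mathbb T)}=\mathcal O(N^{-r-a})\|v\|_a .$$

By the upper bound in (5.2), we can therefore argue as in Theorem 2.3, with $g$ in place of $f_N$ and a larger $q$. We obtain $|F|_1\le CN^{d+a}M_N$. By the lower bound in (5.2), $u=F-f_N$ satisfies $\|u\|_{-a}\le C\delta$.

Lemma 2.1 gives $\|u\|_j\le C(Nk)^j(\|u\|+\delta)$ for $j=1$ and $j=s$. The interpolation inequality $\|u\|^{1+a}\le C\|u\|_{-a}\|u\|_1^a$ holds on $\Omega$, since a single extension operator serves all these spaces [20]. Hence $\|u\|\le C(Nk)^a\delta$, and then $\|u\|_s\le C(Nk)^{s+a}\delta$. Together with $k\sim|\log\delta|$ and $\|f-f_N\|_s\le CN^{s-r}$, this proves the assertion. ∎
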